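# Convex sets admitting online linear optimization with sublinear regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear optimization over a closed convex set $C\subseteq\mathbb R^n$ that may be unbounded. If the objectives range over the vectors of norm at most one in the polar of the recession cone, the minimax regret per round converges to the limiting Hausdorff distance between $C$ and its truncations. The regret is therefore sublinear exactly for the approximately Motzkin-decomposable sets and finite exactly for the hyperbolic sets. We then estimate the regret for every $C$ and every compact set of objectives that spans $\mathbb R^n$ and on which the support function is finite. After $T\ge n$ rounds it lies between $\Gamma(T)/10$ and $c\,n\,\Gamma(T)\log(2T)$, where $\Gamma$ is an explicit second-order modulus of the support function and $c$ is an absolute constant. Both bounds are of the best possible order in general, and the regret is $O(\log T)$ if and only if $\Gamma$ is bounded. The upper bound is achieved by one strategy that accesses $C$ only through linear maximization.

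## 1 Introduction

Let
$$C^1=\{x\in\mathbb R^2\mid \exp x_1+\exp x_2\le1\},\qquad C^2=\{x\in\mathbb R^2\mid x_1<0,\ x_2\le-|x_1|^{-1/2}\}.$$
Both sets have the recession cone $-\mathbb R^2_+$. Suppose that in each of $T$ rounds a player picks a point $x_t$ of the set, then learns an objective $d_t\ge0$ of norm at most one, and gains $d_t^\top x_t$. The *regret* is the amount by which the total gain falls short of that of the best fixed point in hindsight. The smallest regret that can be guaranteed is of order $\log T$ for $C^1$. For $C^2$ it is of order $T^{2/3}$, up to a logarithmic factor. For the region $C^3=\{x\in\mathbb R^2\mid x_2\le-x_1^2\}$, with objectives from the polar of its recession cone, no finite regret can be guaranteed at all. This leads to two questions about a closed convex set $C\subseteq\mathbb R^n$:

1. When can the regret over $C$ be made sublinear in $T$?
2. Which geometric quantity determines how fast it grows?

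The first question is suggested by the work of Dörfler and Löhne [5]. They ask when an unbounded convex set may be replaced, before the objective is known, by a compact part of itself plus its recession cone. They call the sets for which this is possible up to any accuracy approximately M-decomposable, and they characterize them by the continuity of the support function on a closed domain. An online player is more flexible than an a priori truncation, because later decisions may depend on earlier objectives. We show that this flexibility does not enlarge the class of tractable sets, although it can improve the rate.

The second question is of interest for compact sets too. Regret of order $\sqrt T$ is always achievable for them [22], and mirror descent is nearly optimal for centrally symmetric data [17]. Logarithmic regret is known for curved sets when the objectives keep away from the origin [9], and for mixable losses [20]. The closest general result is that of Abernethy, Agarwal, Bartlett and Rakhlin [1]. They express the minimax regret as a Jensen gap maximized over all stochastic processes, and deduce a logarithmic upper bound from smoothness and a $\sqrt T$ lower bound from nondifferentiability. For unbounded sets the usual guarantees depend on the norm of the comparator [18]. An exception is the work of Kalnishkan and Vyugin [11], who obtain sublinear regret for unbounded losses with finitely many outcomes and finitely many experts. We know of no earlier explicit estimate that is tight up to a logarithm for every convex set.

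Section 2 fixes the notation. In Section 3 we prove that, for objectives in the polar of the recession cone, the limiting regret per round equals the limiting truncation error. Section 4 contains the main result. For any compact set of objectives that spans $\mathbb R^n$ and lies in the domain of the support function, and for $T\ge n$, it determines the minimax regret up to a factor $O(n\log(2T))$ by second differences of the support function. One strategy meets this estimate for all sets $C$ at once. As consequences we characterize logarithmic regret and obtain a forecaster for $n$ outcomes that is within the same factor of optimal for every nonnegative proper loss, bounded or not.

## 2 Preliminaries

We write $B$ for the Euclidean unit ball, $0^+C$ for the recession cone of $C$, $K^\circ$ for the polar of a cone $K$, $\operatorname{cone}Z$ for the convex cone generated by $Z$, and $d_H$ for the Hausdorff distance. Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, with support function
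$$\sigma(d)=\sigma_C(d)=\sup_{x\in C}d^\top x.$$
On the interior of its domain $\sigma$ is locally Lipschitz and the supremum is attained. At almost every point $d$ of this interior the maximizer is unique and equals $\nabla\sigma(d)$, see [15]. Logarithms are natural.

The *truncation* of radius $r$ is $C_r=(C\cap rB)+0^+C$. Following [5], $C$ is *approximately M-decomposable* if $d_H(C,C_r)\to0$ as $r\to\infty$. This relaxes M-decomposability [7], which asks that $C=M+0^+C$ for a compact convex set $M$. The set $C$ is *hyperbolic* if $C\subseteq M+0^+C$ for such an $M$.

Let $Z\subseteq\mathbb R^n$ be nonempty and compact. A *strategy* assigns a point $x_t\in C$ to each history $d_1,\dots,d_{t-1}\in Z$. The *minimax regret* is
$$V_T=V_T(C,Z)=\inf_{\text{strategies}}\ \sup_{d_1,\dots,d_T\in Z}\Big[\sigma\Big(\sum_{t=1}^Td_t\Big)-\sum_{t=1}^Td_t^\top x_t\Big].$$
Constant sequences show that $V_T\ge0$, and that $V_T=+\infty$ unless $Z\subseteq\operatorname{dom}\sigma$. Replacing $C$ by the closure of its orthogonal projection onto the span of $Z$ does not change $V_T$. Hence it is no restriction to assume that $Z$ spans $\mathbb R^n$.

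We use one classical bound. If the decision set is compact and convex with diameter at most $2r$, and $Z\subseteq B$, then projected gradient ascent with step size $2r/\sqrt T$ has regret at most $2r\sqrt T$, see [22].

## 3 Sets with sublinear regret

An objective outside $(0^+C)^\circ$ is unbounded above on $C$. In this section we admit all others, up to normalization.

**Definition 3.1.** Let $Z_C=(0^+C)^\circ\cap B$. The *truncation error* of $C$ is $e(r)=d_H(C,C_r)$, with $e(r)=+\infty$ if $C_r$ is empty. It is nonincreasing, and its limit is denoted by $e(\infty)$.

Thus $C$ is approximately M-decomposable if and only if $e(\infty)=0$, and hyperbolic if and only if $e(\infty)<+\infty$. The support function of a nonempty truncation has the domain $(0^+C)^\circ$ and agrees there with $\sigma_{C\cap rB}$. Therefore [5, Proposition 3.6] gives
$$e(r)=\sup_{d\in Z_C}\big(\sigma(d)-\sigma_{C\cap rB}(d)\big),\tag{1}$$
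where both sides may be infinite.

**Theorem 3.2.** *For every $T\ge1$,*
$$T\,e(\infty)\ \le\ V_T(C,Z_C)\ \le\ \inf_{r>0}\big(2r\sqrt T+T\,e(r)\big).\tag{2}$$
*In particular, $V_T(C,Z_C)/T\to e(\infty)$.*

*Proof.* For the upper bound, run projected gradient ascent on $C\cap rB$. By (1), replacing $\sigma_{C\cap rB}$ by $\sigma$ increases the regret by at most $Te(r)$.

For the lower bound we may pass to the orthogonal complement of the lineality space of $C$, which changes neither $V_T$ nor $e$. Then $Z_C$ contains a ball $b+\rho B$ with $\rho>0$. Consider a strategy whose regret is at most $V<+\infty$, and set $M=V+\|x_1\|$. On the constant sequence $d,\dots,d$ the regret is
$$\sum_{t=1}^T\big(\sigma(d)-d^\top x_t\big),\tag{3}$$
and all terms are nonnegative. The first term shows that $\sigma\le M$ on $Z_C$.

Now take any history of length $t-1$, set $d_t=b$, and continue arbitrarily. We have $\sigma(\sum_sd_s)\ge x_1^\top\sum_sd_s\ge-TM$, and $d_s^\top x_s\le M$ for all $s$. Hence $V\ge-2TM-b^\top x_t$. On the other hand,
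$$\rho\|x_t\|+b^\top x_t=\max_{d\in b+\rho B}d^\top x_t\le M.$$
So the strategy only plays points of norm at most $r=(V+(2T+1)M)/\rho$. By (1) and (3), $V\ge Te(r)\ge Te(\infty)$.

The limit follows from (2) by letting first $T$ and then $r$ tend to infinity. ∎

**Corollary 3.3.** *Exactly one of the following holds for $V_T=V_T(C,Z_C)$:*

(i) *$C$ is approximately M-decomposable and $V_T=o(T)$;*

(ii) *$C$ is hyperbolic but not approximately M-decomposable, and $V_T/T$ has a finite positive limit;*

(iii) *$C$ is not hyperbolic and $V_T=+\infty$ for all $T$.*

By [5, Theorem 3.10], case (i) occurs precisely when $\operatorname{dom}\sigma$ is closed and $\sigma$ is continuous relative to it. Case (ii) is impossible if $0^+C$ is polyhedral, but it occurs in $\mathbb R^3$, see [5, Corollary 3.14 and Example 3.13].

## 4 The order of the regret

Unless stated otherwise, $Z$ is now any compact subset of $\operatorname{dom}\sigma$ that spans $\mathbb R^n$. It need not be convex. Note that $\sigma$ is finite on $\operatorname{cone}Z$.

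**Definition 4.1.** A *configuration* is a finite family of triples $(w_i,g_i,z_i)$ with
$$w_i>0,\qquad z_i\in Z,\qquad |g_i|\le1,\qquad\sum_iw_ig_i^2\le1.$$
Its *mass* is $W=\sum_iw_i$. For $\theta\in[-1,1]$ let
$$S_\theta=\sum_iw_i(1+\theta g_i)z_i,\qquad\varphi(\theta)=\sigma(S_\theta).$$
The *gap* of the configuration is $\varphi(1)+\varphi(-1)-2\varphi(0)$. For $t\ge1$, $\Gamma(t)$ denotes the supremum of the gaps of all configurations of mass at most $t$.

The function $\Gamma$ is nonnegative and nondecreasing. Dividing all weights by $\kappa$ shows that
$$\Gamma(\kappa t)\le\kappa\,\Gamma(t)\qquad(\kappa\ge1).\tag{4}$$
The function $\varphi$ is finite, convex and lower semicontinuous on $[-1,1]$, and hence continuous. If the measure $\mu$ is its second derivative on $(-1,1)$, then for $h>0$ and $|\theta|+h\le1$
$$\varphi(\theta+h)+\varphi(\theta-h)-2\varphi(\theta)=\int(h-|a-\theta|)_+\,d\mu(a).\tag{5}$$

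**Remark 4.2.** A configuration describes two weightings of the objectives that are hard to tell apart from $W$ samples. The gap measures the cost of using one decision for both. Moduli of this kind govern the estimation of linear functionals [4]. For two outcomes $\Gamma$ is akin to the Ditzian–Totik modulus of smoothness [3].

We begin with the lower bound. It uses Le Cam's two-point method [19]. The logarithm is gained by averaging over the parameter, as in Rissanen's bound for coding [14].

**Proposition 4.3.** *There is an absolute constant $c_1>0$ such that, for $1\le t\le T$,*
$$V_T\ge\Gamma(T)/10\qquad\text{and}\qquad V_T\ge c_1\,\Gamma(t)\log(2T/t).$$
*Both inequalities remain true for the expected regret if the objectives are drawn independently from a finitely supported distribution on $Z$ that is unknown to the player.*

*Proof.* Fix a strategy whose expected regret is at most $V$ under every such distribution, and fix a configuration of mass $W$. Let $W_\theta=\sum_iw_i(1+\theta g_i)$. If $W_\theta>0$, let $P_\theta$ select the index $i$, and with it the objective $z_i$, with probability $w_i(1+\theta g_i)/W_\theta$. For independent draws from $P_\theta$ put
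$$\varepsilon_k(\theta)=\mathbb E_\theta\big[\varphi(\theta)-S_\theta^\top x_k\big].$$
The term in brackets is nonnegative. Since $P_\theta$ has mean $S_\theta/W_\theta$, Jensen's inequality gives
$$\sum_{k=1}^T\varepsilon_k(\theta)\le W_\theta V.\tag{6}$$

Let $\delta$ be the second difference (5), and suppose $W_{\theta\pm h}>0$. For every $x\in C$, the numbers $\varphi(\theta\pm h)-S_{\theta\pm h}^\top x$ have a sum of at least $\delta$. Any two probability vectors satisfy $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$. Applying this to the laws of the first $k-1$ draws yields
$$\varepsilon_k(\theta+h)+\varepsilon_k(\theta-h)\ge\tfrac12\,\delta\,\alpha^{2(k-1)},\qquad\alpha=\sum_i\sqrt{P_{\theta+h}(i)P_{\theta-h}(i)}.\tag{7}$$
From $\sqrt{W_{\theta+h}W_{\theta-h}}\le W_\theta$ and $\sqrt{1-y}\ge1-y$ we obtain
$$\alpha\ge1-\frac{h^2}{W_\theta}\sum_i\frac{w_ig_i^2}{1+\theta g_i}.\tag{8}$$

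*Step 1.* Let $W\le T$. We may assume $W\ge1$, since otherwise we can divide the weights by $W$, which does not decrease the gap. If $W_1$ or $W_{-1}$ vanishes, the gap is zero. Otherwise take $\theta=0$ and $h=1$, so that $\alpha\ge1-1/W$. Summing (7) over $k$ and using (6) gives
$$2WV\ge\frac\delta2\sum_{k=0}^{T-1}(1-1/W)^{2k}\ge\frac{\delta W}{4}\big(1-\exp(-2)\big).$$
Thus the gap is at most $10V$, which is the first inequality.

*Step 2.* Let $W\le t'$, where $1\le t'\le T$. For an integer $k\in[t',T]$ take $h=\frac18\sqrt{W/k}$ and $|\theta|\le\frac34$. By (8), $\alpha\ge1-16h^2/W=1-1/(4k)$, so $\alpha^{2(k-1)}\ge\frac12$. Integrating (7) over $|\theta|\le\frac34$ and using (5) gives
$$2\int_{-1}^1\varepsilon_k(\theta)\,d\theta\ge\frac{h^2}4\,\mu\big([-\tfrac12,\tfrac12]\big)=\frac W{256k}\,\mu\big([-\tfrac12,\tfrac12]\big).$$
We sum over $k$ and apply (6) with $W_\theta\le2W$. The result is
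$$\mu\big([-\tfrac12,\tfrac12]\big)\log\frac T{2t'}\le2048\,V.\tag{9}$$

*Step 3.* Let $W\le t$. If $T/t\le2^{10}$, the second inequality follows from the first. Otherwise let $J$ be the largest integer with $2^{J+2}\le\sqrt{T/t}$, and put $\theta_j=1-2^{-j}$. For $0\le j\le J$, the triples
$$\Big(2^jw_i(1+\theta_jg_i),\ \frac{2^{-j}g_i}{1+\theta_jg_i},\ z_i\Big)$$
form a configuration, because $1+\theta_jg_i\ge2^{-j}$. Its mass is at most $t'=\frac12\sqrt{Tt}$, and its function is $\tau\mapsto2^j\varphi(\theta_j+2^{-j}\tau)$.

Applying (9) to these configurations gives $\mu([\theta_j,\theta_{j+1}])\le4096\,V/\log(T/t)$. Applying Step 1 to the last of them gives $2^J\int_{[\theta_J,1)}(1-a)\,d\mu(a)\le10V$. Since $1-a\le2^{-j}$ on $[\theta_j,\theta_{j+1}]$,
$$\int_{[0,1)}(1-a)\,d\mu(a)\le\frac{8192\,V}{\log(T/t)}+80\,V\sqrt{t/T}.$$
The interval $(-1,0]$ is treated by reversing the signs of the $g_i$. By (5), the gap is at most an absolute constant times $V/\log(2T/t)$. ∎

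The upper bound requires three lemmas. The first is an inequality of Marchaud type, cf. [3]. It bounds the effect of one additional objective.

**Lemma 4.4.** *Let $M\ge1$ and $b\in Z$, and let $S$ be a nonnegative combination of elements of $Z$ with total weight at most $M$. Then*
$$\sigma(S)+\sigma(b)-\sigma(S+b)\le\Gamma(1)+\sum_{j\ge0,\ 2^j<M}\Gamma(M/2^j).$$

*Proof.* Let $F(k)=\sigma(S/k)+\sigma(b)-\sigma(S/k+b)$. Give the terms of $S/k$ the value $g=0$, and add the triple $(1,1,b)$. This configuration has the gap
$$\sigma(S/k)+\sigma(S/k+2b)-2\sigma(S/k+b)=2F(k)-2F(2k).$$
For $k<M$, (4) therefore gives $F(k)-F(2k)\le\frac12\Gamma(1+M/k)\le\Gamma(M/k)$.

For $k\ge M$, give the terms of $S/(2k)$ the value $g=-1$, and add the triple $(\frac12,1,b)$. This configuration has mass at most one and gap $F(k)$, so $F(k)\le\Gamma(1)$. Now sum over $k=1,2,4,\dots$. ∎

The second lemma is the exchange argument for optimal designs, see [13].

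**Lemma 4.5.** *Let $m=145n$, and let $b_1,\dots,b_m\in Z$ maximize the determinant of $A_0=\sum_ib_ib_i^\top$. Then $A_0$ is invertible and $z^\top A_0^{-1}z\le1/144$ for all $z\in Z$.*

*Proof.* The maximal determinant is positive because $Z$ spans $\mathbb R^n$. Let $\ell=z^\top A_0^{-1}z$. Replacing $b_i$ by $z$ multiplies the determinant by
$$(1+\ell)(1-b_i^\top A_0^{-1}b_i)+(z^\top A_0^{-1}b_i)^2,$$
which is at most one. Summation over $i$ gives $(1+\ell)(m-n)+\ell\le m$. Hence $\ell\le n/(144n+1)$. ∎

The strategy treats the $b_i$ as fictitious past objectives and maximizes a randomly weighted sum of the past.

**Definition 4.6.** Let $z_i=b_i$ for $i\le m$ and $z_{m+t}=d_t$. Let $U_1,U_2,\dots$ be independent with density $p(u)=2\cos^2(\pi(u-1))$ on $[\frac12,\frac32]$. The *reweighted leader* is the strategy
$$x_t=\mathbb E\,\nabla\sigma(Y_{t-1}),\qquad\text{where}\quad Y_t=\sum_{i\le m+t}U_iz_i.$$

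The $b_i$ span $\mathbb R^n$. Hence $Y_t$ has a density and takes its values in a compact subset of the interior of $\operatorname{cone}Z$. So $x_t$ is well defined and belongs to $C$. The strategy does not depend on $T$. Against a fixed sequence of objectives one may play the maximizer $\nabla\sigma(Y_{t-1})$ itself, with the same expected regret.

This is a variant of following the perturbed leader [10], which we analyze through a smoothed potential as in [2]. Random multiplicative weights appear in the Bayesian bootstrap [16] and in dropout perturbations [6]. The point of the next lemma is that such weights turn the bound $\Gamma$ on second differences into a curvature bound, with no loss depending on the dimension.

**Lemma 4.7.** *Let $A_t=\sum_{i\le m+t}z_iz_i^\top$, $\ell_t=d_t^\top A_{t-1}^{-1}d_t$ and $\Gamma^*=\Gamma(2(m+T))$, and assume $\Gamma^*<+\infty$. For $t\le T$ the reweighted leader satisfies*
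$$\mathbb E\,\sigma(Y_t)-\mathbb E\,\sigma(Y_{t-1})-d_t^\top x_t\le75\,\ell_t\,\Gamma^*.$$

*Proof.* We may assume $d_t\ne0$. Let $N=m+t-1$ and define $g\in\mathbb R^N$ by $g_i=z_i^\top A_{t-1}^{-1}d_t/\sqrt{\ell_t}$. Then
$$\|g\|=1,\qquad\sum_{i\le N}g_iz_i=d_t/\sqrt{\ell_t}.$$
Put $f(u)=\sigma(\sum_{i\le N}u_iz_i)$ for $u\in\mathbb R^N_+$, and let $\partial$ denote the right derivative in the direction $g$. Let $U=(U_1,\dots,U_N)$ and $s=U_{N+1}\sqrt{\ell_t}$. Lemma 4.5 gives $s\le\frac18$. As $U_{N+1}$ has mean one and is independent of $U$, the left-hand side of the assertion equals
$$\mathbb E\big[f(U+sg)-f(U)-s\,\partial f(U)\big]\le\mathbb E\big[s\big(\partial f(U+sg)-\partial f(U)\big)\big].\tag{10}$$

Fix $s\in(0,\frac18]$. The density $q(u)=\prod_ip(u_i)$ of $U$ is continuously differentiable on $\mathbb R^N$. For $y\perp g$ let $q_y(\lambda)=q(y+\lambda g)$, and let the measure $\mu_y$ be the second derivative of $\lambda\mapsto f(y+\lambda g)$. Then
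$$\mathbb E\big[\partial f(U+sg)-\partial f(U)\big]=\int_{g^\perp}\int_{\mathbb R}q_y(\lambda)\,\mu_y\big((\lambda,\lambda+s]\big)\,d\lambda\,dy.\tag{11}$$

Suppose $q_y(\lambda_0)>0$ and set $u=y+\lambda_0g\in[\frac12,\frac32]^N$. The triples $(u_i,\,g_i/(2u_i),\,z_i)$ form a configuration of mass at most $2(m+T)$. Its gap is $f(u+g/2)+f(u-g/2)-2f(u)$. By (5),
$$\mu_y\big([\lambda_0-\tfrac14,\lambda_0+\tfrac14]\big)\le4\Gamma^*.$$
Divide the $\lambda$-axis into intervals $I$ of length $\frac18$. If $q_y$ does not vanish identically on $I$, the last inequality gives $\mu_y(I+[0,s])\le4\Gamma^*$. In either case
$$\int_Iq_y(\lambda)\,\mu_y\big((\lambda,\lambda+s]\big)\,d\lambda\le4s\Gamma^*\max_Iq_y\le4s\Gamma^*\int_I\big(8q_y+|q_y'|\big)\,d\lambda.$$
Therefore (11) is at most $4s\Gamma^*(8+\int|\partial q|)$. The variables $p'(U_i)/p(U_i)$ are independent and centered, with variance $4\pi^2$. Hence
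$$\int|\partial q|=\mathbb E\Big|\sum_ig_i\frac{p'(U_i)}{p(U_i)}\Big|\le2\pi,$$
and (11) is at most $58s\Gamma^*$. Insert this into (10) and use $\mathbb E\,U_{N+1}^2\le\frac54$. ∎

We can now prove the main result.

**Theorem 4.8.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, let $Z\subseteq\operatorname{dom}\sigma_C$ be compact and span $\mathbb R^n$, and let $T\ge n$. Then*
$$\max\Big\{\frac{\Gamma(T)}{10},\ \ c_1\sup_{1\le t\le T}\Gamma(t)\log\frac{2T}t\Big\}\ \le\ V_T(C,Z)\ \le\ c_2\,n\,\Gamma(T)\log(2T).$$
*The upper bound holds for the regret of the reweighted leader.*

*Proof.* The lower bound is Proposition 4.3. For the upper bound assume $\Gamma(T)<+\infty$, and let $S=\sum_{t\le T}d_t$. Jensen's inequality and sublinearity give
$$\mathbb E\,\sigma(Y_T)\ge\sigma\Big(S+\sum_ib_i\Big),\qquad\mathbb E\,\sigma(Y_0)\le\sum_i\sigma(b_i).$$
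Summing Lemma 4.7 over $t$, we find that the regret is at most
$$\Big[\sigma(S)+\sum_i\sigma(b_i)-\sigma\Big(S+\sum_ib_i\Big)\Big]+75\,\Gamma^*\sum_{t\le T}\ell_t.$$
Add the $b_i$ to $S$ one at a time. Lemma 4.4, with $M=m+T$, bounds the bracket by $m\,\Gamma^*(2+\log_2(m+T))$.

For the remaining sum we use the determinant argument of [8]. We have $\det A_t=(1+\ell_t)\det A_{t-1}$ and $\ell_t\le1$. By Lemma 4.5, the eigenvalues of $A_0^{-1}A_T$ are at most $1+T$. Thus
$$\sum_{t\le T}\ell_t\le2\log\frac{\det A_T}{\det A_0}\le2n\log(1+T).$$
Finally $m=145n\le145T$, so $\Gamma^*\le292\,\Gamma(T)$ by (4). ∎

Neither end of the estimate can be improved in general, apart from absolute constants.

**Example 4.9.** (a) Let $C=Z=B$ and let $z$ be a unit vector. The triples $(T/2,\,T^{-1/2},\,z)$ and $(T/2,\,-T^{-1/2},\,-z)$ have the gap $2\sqrt T$. Gradient ascent gives $V_T\le2\sqrt T$. Hence $V_T\le\Gamma(T)$ in every dimension.

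(b) Let $n\ge2$, $C=\{x\mid\sum_j\exp x_j\le1\}$ and $Z\subseteq\mathbb R^n_+$. For $d\ge0$,
$$\sigma(d)=\sum_jd_j\log d_j-\|d\|_1\log\|d\|_1.$$
The last term, taken with its sign, is concave and can only lower a gap. Write $S=S_0$ and $v=S_1-S_0$. We use $(1+y)\log(1+y)+(1-y)\log(1-y)\le2y^2$ and then the Cauchy–Schwarz inequality. This bounds the gap by
$$2\sum_{j:\,(S)_j>0}\frac{v_j^2}{(S)_j}\le2\sum_iw_ig_i^2\|z_i\|_1\le2\max_{z\in Z}\|z\|_1,$$
where $(S)_j$ is the $j$-th coordinate of $S$. If $Z$ is the standard basis, then $\Gamma\le2$, and the game is prediction under logarithmic loss. Its value is $V_T=\frac{n-1}2\log T+O(1)$ for fixed $n$, see [21]. So the factor $n\log T$ is necessary.

**Corollary 4.10.** *Let $C$ and $Z$ be as in Theorem 4.8, with $0<\Gamma(1)<+\infty$. Then, as $T\to\infty$:*

(i) *$V_T$ grows at least like $\log T$, and $V_T=O(\log T)$ if and only if $\Gamma$ is bounded.*

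(ii) *If $\Gamma(T)=O(\Gamma(\sqrt T))$, then $V_T$ has the exact order $\Gamma(T)\log T$.*

(iii) *$V_T$ exceeds the minimax expected regret against independent, identically distributed objectives by a factor of at most $10c_2n\log(2T)$.*

*Proof.* Use Theorem 4.8 with $t=1$ and $t=\sqrt T$ for (i) and (ii). For (iii), combine it with the last sentence of Proposition 4.3. ∎

Together with Example 4.9(b), this gives the order $\log T$ for the set $C^1$ of the introduction.

The random vector $Y_{t-1}$ does not depend on $C$, so it can serve many decision makers at once. Forecasters with regret $O(\sqrt T)$ for all bounded proper losses simultaneously are known, see [12] and the references given there. The next result compares each loss with its own optimal regret and does not require boundedness.

**Corollary 4.11.** *Let $Z$ be the standard basis of $\mathbb R^n$, and announce the forecast $Y_{t-1}/\|Y_{t-1}\|_1$ in round $t$. Let $L\subseteq\mathbb R^n_+$ be any nonempty set of loss vectors on which every strictly positive linear functional attains its minimum. Suppose that $a_t\in L$ minimizes the expected loss under the forecast. Then, for $T\ge n$ and every fixed sequence $d_1,\dots,d_T\in Z$,*
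$$\mathbb E\sum_{t\le T}d_t^\top a_t-\inf_{a\in L}\sum_{t\le T}d_t^\top a\ \le\ 10c_2\,n\log(2T)\,V_T(-\operatorname{cl}\operatorname{conv}L,\,Z).$$

*Proof.* For $C=-\operatorname{cl}\operatorname{conv}L$ we have $Z\subseteq\operatorname{dom}\sigma$, and $a_t=-\nabla\sigma(Y_{t-1})$ almost surely. The left-hand side is therefore the regret of the reweighted leader. Apply both bounds of Theorem 4.8. ∎

We return to the objectives $Z_C$ and compare $\Gamma$ with the truncation error.

**Proposition 4.12.** *Let $C$ be hyperbolic and contain no line, let $Z=Z_C$, and put $\Psi(t)=\inf_{r>0}(r+t\,e(r))$. There is a constant $c_C$ such that, for $T\ge1$,*
$$\Gamma(T)\le16\sum_{j\ge0,\ 4^j\le T}2^j\,\Psi(T/4^j),\qquad\Psi(T)\le c_C\Big(1+\sum_{j\ge0,\ 2^j\le T}\Gamma(T/2^j)\Big).$$

*Proof.* Let $S',S''\in(0^+C)^\circ$ with $\|S''\|\le2T$ and $\|S''-S'\|\le k$. By (1), $\sigma(S'')\le\sigma(S')+rk+2Te(r)$ for every $r$. Hence
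$$\sigma(S'')-\sigma(S')\le2k\,\Psi(T/k).\tag{12}$$

Take a configuration of mass at most $T$, and let $J=\lfloor\log_4T\rfloor$. For $0\le j<J$, let class $j$ consist of the indices with $2^{-j-1}<|g_i|\le2^{-j}$. Let class $J$ consist of the remaining indices. Class $j$ has total weight at most $4^{j+1}$. Let $v_j$ be the sum of $w_ig_iz_i$ over class $j$, and put $S^{(j)}=S_0+v_0+\dots+v_{j-1}$.

The classes are disjoint, so $S^{(j)}+2^jv_j$ is a nonnegative combination of the $z_i$ with total weight at most $2T$. Moreover $\|2^jv_j\|\le4^{j+1}$. Convexity and (12) give
$$\sigma(S^{(j+1)})-\sigma(S^{(j)})\le2^{-j}\big(\sigma(S^{(j)}+2^jv_j)-\sigma(S^{(j)})\big)\le8\cdot2^j\,\Psi(T/4^j).$$
Summation bounds $\varphi(1)-\varphi(0)$. The same bound holds for $\varphi(-1)-\varphi(0)$, and the first inequality follows.

For the second, choose $b+\rho B\subseteq Z_C$ with $\rho>0$, and let $M$ be an upper bound of $\sigma$ on $Z_C$. Let $F$ be the right-hand side of Lemma 4.4 for total weight $T$. Given $d\in Z_C$, the vector $Td+b$ is interior to $\operatorname{dom}\sigma$, so it has a maximizer $x\in C$. Then
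$$T\big(\sigma(d)-d^\top x\big)+\big(\sigma(b)-b^\top x\big)=\sigma(Td)+\sigma(b)-\sigma(Td+b)\le F.$$
Both terms on the left are nonnegative. In particular, $\rho\|x\|\le M-b^\top x\le M-\sigma(b)+F$. By (1), the radius $r=(1+M-\sigma(b)+F)/\rho$ satisfies $Te(r)\le F$. Thus $\Psi(T)\le r+F$. ∎

**Corollary 4.13.** *Let $C$ contain no line, and suppose that $e(r)$ has the exact order $r^{-a}$ as $r\to\infty$, where $0<a<1$. Let $\beta=1/(1+a)$. Then there are constants $c,c'>0$, depending on $C$, such that for large $T$*
$$c\,T^\beta\le V_T(C,Z_C)\le c'\,T^\beta\log T.$$

*Proof.* The function $\Psi(t)$ has the order $t^\beta$, and $\beta>\frac12$. The first inequality of Proposition 4.12 gives $\Gamma(T)=O(T^\beta)$. Split the sum in the second inequality after $k$ terms. For a constant $c''$ independent of $k$ and $T$, this yields
$$T^\beta\le c''\big(1+k\,\Gamma(T)+2^{-k\beta}T^\beta\big).$$
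Fixing $k$ large enough shows that $\Gamma(T)$ has the exact order $T^\beta$. Now apply Theorem 4.8. ∎

For the set $C^2$ we have $a=\frac12$, and hence $\beta=\frac23$. The bound (2), obtained by running gradient ascent on the best a priori truncation, only gives the exponent $(1+\beta)/2=\frac56$.

## 5 Conclusion

For objectives in the polar of the recession cone, the approximately M-decomposable sets are exactly the closed convex sets over which sublinear regret is possible. For every other set the unavoidable regret per round is the limiting truncation error. For arbitrary compact sets of objectives that span the space and lie in the domain of the support function, second differences of that function determine the regret up to a factor $O(n\log(2T))$ when $T\ge n$. They also decide exactly when the regret is logarithmic.

Two points remain open. When $\Gamma$ grows like a power of $T$, our bounds give the exponent of the regret but not the logarithmic factor. When $\Gamma(T)$ is sublinear but not $o(T/\log T)$, we obtain sublinear regret over $Z_C$ only from the truncation strategy of Theorem 3.2, and we do not know whether the reweighted leader achieves it as well.
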